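\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{prf}{\par\noindent{\it Proof:~}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pione}{\Pi^0_1}

\begin{document}
\begin{frontmatter}
\title{The postulates of Hamming morphologic cannot be effectively listed:
revision, fusion, abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operators for knowledge dynamics are compared through the rationality
postulates they satisfy. We show that the main operators obtained from Hamming
dilation and erosion have no effective complete system of postulates. For
Dalal's revision, for max, sum and Gmax merging, and for the two explanatory
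relations based on the last non-empty erosion, the universal postulates that
hold in all finite propositional languages form a $\Pione$-complete set, even
when operators are not nested. The same is true of the operators of Satoh,
Borgida, Winslett and Forbus. For revision, the lower bound holds for every
class of translation-invariant pseudo-distances that includes the Hamming
distances. For sum merging, it holds for every class of connected structuring
elements that includes the Hamming balls. The main proof expresses the word
problem of a group by constraints on the dilations of formulas.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An operator for revising beliefs, merging them, or explaining an observation
is usually judged by the postulates it satisfies. There are standard lists for
revision~\cite{KM}, merging~\cite{KP} and abduction~\cite{PU}. A concrete
operator has further properties, and one would like a list from which all its
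valid postulates follow.

Bloch, Lang, Pino P\'erez and Uzc\'ategui~\cite{BLPU}, continuing~\cite{BL},
obtain concrete operators for the three tasks from the dilation and erosion of
propositional formulas. One of their aims is to discover new logical
properties of explanation. Their relations based on the last non-empty erosion
violate several standard postulates and satisfy weaker ones. They tabulate the
known properties, with counter-examples on three atoms, and give no
completeness theorem.

We prove that no effective list can complete this table, and that revision and
merging meet the same obstacle. A postulate is here a Boolean combination of
entailments or explanation statements, universally quantified over formulas.
It is valid if it holds in every finite propositional language.
\begin{itemize}
\item {\em Belief revision.} The valid postulates of Dalal's
operator~\cite{Dalal} are $\Pione$-complete, that is, as hard as the
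non-halting problem. The lower bound survives when arbitrary
translation-invariant pseudo-distances are admitted besides the Hamming
distance (Theorem~\ref{th:rev}). The valid postulates of the operators of
Satoh, Borgida, Winslett and Forbus are also $\Pione$-complete
(Theorem~\ref{th:others}).
\item {\em Belief merging.} The same holds for Hamming merging by max, sum or
Gmax, already with two sources and no integrity constraint
(Theorem~\ref{th:merge}). For the sum, with constraints and up to six sources,
the lower bound needs no translation invariance (Theorem~\ref{th:sum}).
\item {\em Abduction.} The same holds for both explanatory relations defined
in~\cite{BLPU} from the last non-empty Hamming erosion
(Theorem~\ref{th:abd}).
\end{itemize}
Every sound proof system with mechanically checkable proofs therefore misses
some valid postulate of each operator, whatever auxiliary notions it uses.
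Also, no computable function of a postulate bounds the number of atoms in its
smallest counter-example.

Lehmann, Magidor and Schlechta~\cite{LMS} characterize revision by arbitrary
pseudo-distances with an infinite but effective family of postulates.
Ben-Naim~\cite{BN}, extending work of Schlechta, and Tur\'an and
Yaggie~\cite{TY} exclude {\em finite} characterizations of certain classes of
operators. Such results leave room for effective infinite lists.
Haret~\cite{Haret} characterizes Dalal's operator by conditions that rename,
flip and add atoms. These conditions identify the operator, but
Theorem~\ref{th:rev} shows that their consequences over all languages cannot
be enumerated.

Two closely related results on the Hamming distance point towards
decidability. Aguilera-Ventura, Herzig, Liu and Lorini~\cite{AHLL} show that
it adds no law to Lewis's conditional logics VC and VCU, given infinitely many
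atoms. Their models may omit interpretations. When all interpretations are
present, we show that the valid conditional schemas are $\Pione$-complete
(Theorem~\ref{th:cond}). Kudinov, Shapirovsky and Shehtman~\cite{KSS} obtain
the decidable modal logics DB and TB from the Hamming distance on infinite
sequences. They also obtain undecidable logics from words of fixed length,
which requires unbounded alphabets. For numerical spaces such as the real
line, undecidability of a logic of comparative distance was proved
in~\cite{STWZ}.

Our main tool is the homotopy of walks in a graph, in the spirit
of~\cite{BKLW}. The idea of deriving undecidability of graph homomorphism
problems from a fundamental group in which squares are trivial comes from Gao,
Jackson, Krohne and Seward~\cite{GJKS} and from Chandgotia, Gangloff, Hellouin
de Menibus and Oprocha~\cite{CGHO}, who study actions of $\Z^2$. Here we
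realize null-homotopies by propositional formulas, and express the resulting
constraints with each operator alone.

Section~\ref{sec:def} defines postulates. Section~\ref{sec:comp} treats
dilation and contains the central construction.
Sections~\ref{sec:rev}--\ref{sec:abd} deal with revision, merging and
abduction, and Section~\ref{sec:end} states open questions.

\section{From morphological operators to postulates}\label{sec:def}

\subsection{Dilation and erosion of formulas}

A language has $N\geq1$ atoms. Its worlds form the set $\Omega=\{0,1\}^N$,
which is a group under coordinatewise addition $\oplus$ modulo~2. A formula is
identified with its set of models. Some formulas {\em partition} $\mu$ if they
are pairwise inconsistent and their disjunction is $\mu$; empty parts are
allowed.

A {\em structuring element} is a reflexive and symmetric relation $B$ on
$\Omega$. Writing $B_\omega$ for the set of neighbors of $\omega$, we put
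\[
\delta_B(\varphi)=\{\omega\mid B_\omega\cap\varphi\neq\emptyset\},\qquad
\eps_B(\varphi)=\{\omega\mid B_\omega\subseteq\varphi\}
=\neg\delta_B(\neg\varphi).
\]
We drop the subscript when $B$ is clear. We call $B$ {\em connected} if its
graph is connected, and {\em invariant} if the truth of
$\omega'\in B_\omega$ depends only on $\omega\oplus\omega'$. The {\em Hamming
ball} relates worlds that differ on at most one atom. It is connected and
invariant. Hamming dilation and erosion are unaffected by adding unused atoms
to the language.

\subsection{Postulates}

\begin{defi}
{\em Terms} are built from variables with the Boolean connectives and the
operator under study. A {\em postulate} is a Boolean combination of statements
$s\vdash t$, where $s,t$ are terms. For an explanatory relation $\rhd$, the
terms are Boolean and statements $s\rhd t$ are also allowed. A term or
postulate is {\em flat} if the operator is applied to Boolean terms only.

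A postulate is {\em valid} for a class of operators if it is true for each
member under every substitution of formulas for variables. It is
{\em Hamming-valid} if it is valid for the Hamming operators of all finite
languages.
\end{defi}

Equivalence and consistency are expressible in this format. Postulates
(R1)--(R6) of~\cite{KM} are flat, as are the merging postulates of~\cite{KP}
for each size of the profiles. Our lower bounds remain true for any larger
format, such as one with inner quantifiers. The values of revision and merging
on inconsistent arguments will play no role; we fix any computable convention.

A postulate can be checked in each finite language. Hence Hamming-validity is
always in $\Pione$, and only hardness has to be proved. We call a postulate a
{\em system} when we ask for a {\em solution}, that is, a substitution making
it true. The negation of a system is valid for a class exactly when the system
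has no solution in that class.

\begin{example}\label{ex:five}
The following postulate, with $k$ ranging over $\Z/5\Z$, is Hamming-valid:
\begin{quote}
If $r_0,\dots,r_4$ partition $\top$, and $\delta(r_k)\vdash\neg r_{k+2}$ and
$r_k\wedge\neg q\vdash\delta(r_{k-1})$ for all $k$, then $q$ is consistent.
\end{quote}
Indeed, each flip of an atom changes the index $k$ by $-1$, $0$ or $1$
modulo~5. Call this integer the gain of the flip. Two walks of length two with
the same endpoints have total gains that lie in $[-2,2]$ and are congruent
modulo~5, hence are equal. So reordering the flips of a walk preserves its
total gain. In a closed walk each atom is flipped an even number of times, so
the total gain is zero. If $q$ were inconsistent, every world would admit a
flip of gain $-1$, and following such flips would produce a closed walk of
negative gain.

Conversely, every consistent $q$ satisfies the premises when $r_k$ is the set
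of worlds whose distance to $q$ is $k$ modulo~5.
\end{example}

This postulate fails for a structuring element that arranges the worlds in
five classes around a cycle. We now replace that cycle by a space whose
fundamental group has an unsolvable word problem.

\section{Computational issues}\label{sec:comp}

\subsection{Walks and homotopy}

Let $K$ be a finite connected simplicial complex. Let $G$ be the reflexive
graph whose vertices are the non-empty simplices of $K$, with $u\sim v$ if
$u\subseteq v$ or $v\subseteq u$. Its cliques are the simplices of the
barycentric subdivision of $K$. Fix a vertex $o$ of $G$.

A {\em walk} of length $m\geq1$ is a sequence $(v_0,\dots,v_m)$ with
$v_i\sim v_{i+1}$. It is a {\em loop} if $v_0=v_m=o$. An {\em elementary
homotopy} replaces three consecutive, pairwise adjacent entries $u,v,w$, not
necessarily distinct, by $u,w$, or does the converse. By the edge-path
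theorem~\cite[Section~3.6]{Spanier}, the homotopy classes of loops form a
group isomorphic to $\pi_1(K)$, with identity $(o,o)$.

A {\em stretching} of $(v_0,\dots,v_m)$ is a walk
$(v_{h(0)},\dots,v_{h(n)})$, where $h$ is a non-decreasing surjection from
$\{0,\dots,n\}$ onto $\{0,\dots,m\}$. It is homotopic to the original walk.

\begin{lemma}\label{lem:group}
There are a complex $K$ and a computable map $e\mapsto\gamma_e$ from Turing
machines to loops of $G$ such that $\gamma_e$ is null-homotopic if $e$ halts,
and has infinite order otherwise.
\end{lemma}

\begin{prf}
The Novikov--Boone construction, applied to a universal machine, gives a
finitely presented group $\Gamma$ and computable words $w_e$ such that $w_e=1$
in $\Gamma$ iff $e$ halts~\cite[Chapter~12]{Rotman}. In the free product
$\Gamma*\langle z\rangle$, the element $w_ezw_e^{-1}z^{-1}$ is trivial if
$w_e=1$. Otherwise it has infinite order, by the normal form theorem for free
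products. Like every finitely presented group, this product is $\pi_1(K)$ for
a finite connected complex $K$~\cite[Chapter~11]{Rotman}. Fix a loop for each
generator and concatenate.
\end{prf}

We fix this $K$ from now on. A map $f:\Omega\to G$ is a {\em $B$-coloring} if
$f(\omega)\sim f(\omega')$ whenever $\omega'\in B_\omega$.

\begin{lemma}\label{lem:torsion}
Let $B$ be invariant and let $f$ be a $B$-coloring. If a loop $g$ is the image
under $f$ of a closed $B$-walk, then $g^2$ is null-homotopic.
\end{lemma}

\begin{prf}
First, any two walks $(u,v,w)$ and $(u,v',w)$ in $G$ are homotopic. If
$u\sim w$, both reduce to $(u,w)$. If $v\sim v'$, both are obtained from
$(u,v,v',w)$. Otherwise $v$ and $v'$ both contain $u\cup w$, or are both
contained in $u\cap w$. That union or intersection is then a vertex $z$
adjacent to $u,w,v,v'$. By the second case, both walks are homotopic to
$(u,z,w)$.

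Now traverse the closed $B$-walk twice. Describe the result by its starting
world $\omega_0$ and its steps $\omega_j\oplus\omega_{j+1}$. By invariance,
exchanging two consecutive steps gives another $B$-walk. Only one intermediate
world changes, so the homotopy class of the image is preserved. Every step
occurs an even number of times. We can therefore reorder the walk into pieces
$(\omega_0,\omega_0\oplus s,\omega_0)$, whose images $(o,v,o)$ are
null-homotopic.
\end{prf}

\subsection{Expressing a loop by dilations}

Let $\gamma=(v_0,\dots,v_m)$ be a loop, with the indices of the $v_j$ read
modulo $m$. The flat system $S_\gamma$ has variables $p_v$ for $v\in G$ and
$q_i$ for $i\in\Z/4m\Z$, and the following conditions:
\begin{description}
\item[(S1)] the $p_v$ partition $\top$, $q_0$ is consistent, and
$q_i\vdash p_{v_{\lfloor i/4\rfloor}}$ for all $i$;
\item[(S2)] $\delta(p_u)\vdash\neg p_v$ whenever $u\not\sim v$;
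\item[(S3)] $q_i\vdash\delta(q_{i+1})$ for all $i$.
\end{description}

\begin{proposition}\label{prop:sound}
If $S_\gamma$ has a solution for an invariant structuring element, then
$\gamma$ has finite order.
\end{proposition}

\begin{prf}
Put $f(\omega)=v$ when $\omega\models p_v$. By (S2), $f$ is a $B$-coloring. By
(S1) and (S3), there is an infinite $B$-walk with $\omega_j\models q_j$ for
all $j\geq0$. Since $\Omega$ is finite, $\omega_{4ma}=\omega_{4mb}$ for some
$a<b$. The image of the walk between these positions is a stretching of
$\gamma^{b-a}$. Apply Lemma~\ref{lem:torsion}.
\end{prf}

The converse is harder. A null-homotopy of $\gamma$ may pass through loops far
longer than $\gamma$, whereas (S3) imposes a fixed speed. We make room by
contracting a high power of $\gamma$.

\begin{proposition}\label{prop:complete}
If $\gamma$ is null-homotopic, then $S_\gamma$ has a solution for the Hamming
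ball in some finite language, with the $q_i$ pairwise inconsistent.
\end{proposition}

\begin{prf}
{\em Step 1: a homotopy of constant length.} Two loops $r,r'$ of equal length
differ by a {\em move} if they agree except possibly at one position $j$,
where $r_j\sim r'_j$. In that case
\begin{equation}\label{eq:move}
r_k\sim r'_{k'}\quad\text{whenever }|k-k'|\leq1.
\end{equation}
Two stretchings of the same loop to the same length are connected by moves.
Indeed, the increments of their functions $h$ are binary sequences with the
same number of ones, and exchanging two consecutive increments is a move.

Suppose that $g'$ arises from a loop $g$ by replacing $u,v,w$ with $u,w$. Pad
$g$ with copies of $o$ to any length $n$ at least its own. Changing this
occurrence of $v$ into $u$ is a move, and it produces a stretching of $g'$.
Thus all stretchings of $g$ and $g'$ to length $n$ are connected by moves.

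Choose elementary homotopies leading from $\gamma$ to $(o,o)$ through loops of
length at most $L$, and put $n=2mL$. Contract the $L$ factors of $\gamma^L$
one after the other. All intermediate loops have length at most
$L+m(L-1)\leq n$. The loop $r^0=(v_{\lfloor j/2\rfloor})_{0\leq j\leq n}$ is a
stretching of $\gamma^L$. Hence there are loops $r^0,r^1,\dots,r^H$, with
$H\geq1$, such that consecutive ones differ by a move and $r^H$ is constant.

For $j\in\Z$ put $F(j,t)=r^t_{j\bmod n}$ if $0\leq t\leq H$, and $F(j,t)=o$ if
$t\geq H$. Then $F$ has period $n$ in $j$, and by~\eqref{eq:move},
\begin{equation}\label{eq:F}
F(j,0)=v_{\lfloor j/2\rfloor},\qquad
F(j,t)\sim F(j',t')\ \text{ if }|j-j'|\leq1\text{ and }|t-t'|\leq1.
\end{equation}

{\em Step 2: projecting the worlds to the plane.} Take $N\geq15H$ atoms, with
$N$ a multiple of $n$, and number them from $0$ to $N-1$. Put
$\zeta=\exp(\pi\sqrt{-1}/N)$ and $\rho=1/|\zeta-1|\geq N/\pi$. Define
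\[
z(\omega)=\rho\Bigl(1+(\zeta-1)\sum_{k=0}^{N-1}\omega(k)\,\zeta^k\Bigr)
\in\mathbb{C}.
\]
Flipping one atom moves $z(\omega)$ by Euclidean distance exactly~1.

Let $\omega^0$ be the zero world, and obtain $\omega^{j+1}$ from $\omega^j$ by
flipping atom $j\bmod N$. This is a cycle of $2N$ distinct worlds. Since
$\zeta^N=-1$, its $j$-th flip adds $\rho(\zeta-1)\zeta^j$ to $z$. Therefore
$z(\omega^j)=\rho\zeta^j$.

{\em Step 3: the coloring.} Define a depth and, when $z(\omega)\neq0$, a
sector:
\[
T(\omega)=\max\bigl(0,\lfloor\rho-|z(\omega)|\rfloor\bigr),\qquad
J(\omega)=\Bigl\lfloor\frac{N\arg z(\omega)}{2\pi}\Bigr\rfloor\in\Z/N\Z.
\]
Put $f(\omega)=F(J(\omega),T(\omega))$, which makes sense because $n$ divides
$N$. Put $f(\omega)=o$ if $z(\omega)=0$. Thus $f(\omega)=o$ whenever
$T(\omega)\geq H$.

Let $\omega,\omega'$ differ on one atom. Their depths differ by at most~1. If
both depths are at least $H$, both colors are $o$. Otherwise, say
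$T(\omega)<H$. Then
\[
|z(\omega)|>\rho-H\geq N/\pi-N/15>N/4>1.
\]
So $z(\omega')\neq0$, and the angle between $z(\omega)$ and $z(\omega')$ is at
most
\[
\arcsin\frac1{|z(\omega)|}\leq\frac{\pi}{2|z(\omega)|}<\frac{2\pi}{N}.
\]
The two sectors are thus equal or consecutive, and~\eqref{eq:F} gives
$f(\omega)\sim f(\omega')$.

Let $p_v=f^{-1}(v)$ and $q_i=\{\omega^j\mid j\equiv i\pmod{4m}\}$. We have
just proved (S2). As $4m$ divides $2N$, the $q_i$ are pairwise disjoint, and
they satisfy (S3). Finally
$f(\omega^j)=F(\lfloor j/2\rfloor,0)=v_{\lfloor j/4\rfloor}$, which gives
(S1).
\end{prf}

\subsection{Undecidability for dilation}

Write $S_e$ for $S_{\gamma_e}$. Lemma~\ref{lem:group} and the two propositions
give the following alternative, on which the rest of the paper relies.
\begin{quote}
$(*)$ If $e$ halts, $S_e$ has a Hamming solution. If $e$ does not halt, $S_e$
has no solution for any invariant structuring element.
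\end{quote}

\begin{theo}\label{th:dil}
\begin{enumerate}
\item For every class of invariant structuring elements containing all Hamming
balls, the valid flat postulates on $\delta$ are $\Pione$-hard. The
Hamming-valid ones are $\Pione$-complete.
\item Given a term $t(x)$ in one variable, built from $\delta$, $\eps$ and the
connectives, it is $\Pione$-complete to decide whether ``$t(x)$ is
consistent'' is Hamming-valid.
\end{enumerate}
\end{theo}

The first part follows by negating $S_e$. The second is proved
in~\ref{app}. Two neighboring problems are decidable.

\begin{proposition}\label{prop:dec}
Validity of postulates on $\delta,\eps$ for the class of all structuring
elements is decidable. A single entailment $s\vdash t$ between terms in
$\delta,\eps$ is Hamming-valid iff it is valid for that class.
\end{proposition}

The first assertion is standard modal filtration. The second is a version for
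finite languages of the completeness theorem for TB in~\cite{KSS}. Both are
proved in~\ref{app}. Thus invariance cannot be dropped from
Theorem~\ref{th:dil}, and the identities of dilation and erosion do not reveal
the undecidability.

The next observation transfers systems from dilation to other operators.

\begin{lemma}\label{lem:transfer}
Let $D(x)$ be a flat term in some operator. Every flat system on $\delta$ can
be effectively translated into a flat system on that operator, with the
following property. If $D(\varphi)\equiv\delta_B(\varphi)$ whenever $\varphi$
and $\neg\varphi$ are consistent, then the translation has a solution iff the
original system has one for $B$.
\end{lemma}

\begin{prf}
Replace each $\delta(s)$ by a new variable $y$. Require $y\equiv D(s)$ if $s$
and $\neg s$ are consistent, and $y\equiv s$ otherwise.
\end{prf}

\section{Belief revision}\label{sec:rev}

\subsection{Distance-based revision}

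An {\em invariant pseudo-distance} has the form
$d(\omega,\omega')=w(\omega\oplus\omega')$, where $w\geq0$ vanishes exactly at
the zero world. Weighted Hamming distances with positive weights are examples.
Distances to and between formulas are minima over their models. For consistent
$\varphi$, the revision $\varphi\circ\psi$ consists of the models of $\psi$
closest to $\varphi$. The Hamming distance gives Dalal's operator.

\begin{theo}\label{th:rev}
For every class of invariant pseudo-distances containing all Hamming
distances, the valid flat postulates on $\circ$ are $\Pione$-hard. For Dalal's
operator they are $\Pione$-complete.
\end{theo}

\begin{prf}
We use a new variable $a$ to fix a unit of distance. Keep (S1) from $S_e$, and
replace (S2) and (S3) by the following conditions, for both
$h\in\{a,\neg a\}$:
\begin{description}
\item[(D1)] $h$ is consistent and $h\circ\neg h\equiv\neg h$;
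\item[(D2)] for $u\not\sim v$, if $p_u\wedge h$ is consistent, then
$(p_u\wedge h)\circ(\neg h\vee p_v)\vdash\neg p_v$;
\item[(D3)] for all $i$, the formula $q_{i+1}\wedge h$ is consistent and
\[
q_i\wedge h\wedge\neg q_{i+1}\vdash
(q_{i+1}\wedge h)\circ\neg(q_{i+1}\wedge h).
\]
\end{description}

Suppose that this system has a solution for an invariant pseudo-distance $d$.
Put $\theta=d(a,\neg a)$, and let $B$ relate the worlds at distance at most
$\theta$. Then $B$ is an invariant structuring element. By (D1), every model
of $h$ is at distance exactly $\theta$ from $\neg h$. Hence
$d(\varphi,\neg h)=\theta$ for every consistent $\varphi\vdash h$.

If (S2) failed for $B$, we would have $d(p_u\wedge h,p_v)\leq\theta$ for some
$h$ and some $u\not\sim v$. A model of $p_v$ would then be among the models of
$\neg h\vee p_v$ closest to $p_u\wedge h$, contrary to (D2). Next, $\neg h$
entails $\neg(q_{i+1}\wedge h)$, so the revision in (D3) lies within distance
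$\theta$ of $q_{i+1}$. This gives (S3). By $(*)$, $e$ halts.

Conversely, suppose that $e$ halts. Take a Hamming solution of $S_e$, and let
$a$ be a new atom. Then (D1) holds. The revision in (D2) entails
$\delta(p_u)$, so (D2) follows from (S2). All $q_i$ are consistent and
independent of $a$. By (S3), a model of $q_i\wedge h\wedge\neg q_{i+1}$ can be
turned into a model of $q_{i+1}$ by flipping one atom, which is not $a$. It is
thus at distance~1 from $q_{i+1}\wedge h$, the least possible distance for a
world outside that formula. This proves (D3).

So the negation of the system is valid for the class iff $e$ does not halt.
\end{prf}

\subsection{Other operators of minimal change}

Regard $\omega\oplus\omega'$ as the set of atoms on which two worlds differ.
We recall four classical operators; see~\cite{EG}. Satoh's operator selects
the models of $\psi$ that realize an inclusion-minimal difference between a
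model of $\varphi$ and a model of $\psi$. Winslett's operator collects, for
each $\omega\models\varphi$, the models of $\psi$ whose difference from
$\omega$ is inclusion-minimal. Forbus's operator does the same with minimal
cardinality. Borgida's operator returns $\varphi\wedge\psi$ when this is
consistent, and agrees with Winslett's otherwise.

\begin{theo}\label{th:others}
For each of these four operators, the flat postulates valid in all finite
languages are $\Pione$-complete.
\end{theo}

\begin{prf}
Let $\diamond$ be one of them, and let $\varphi$ and $\neg\varphi$ be
consistent. For every model $\omega'$ of $\varphi\diamond\neg\varphi$ there is
an $\omega\models\varphi$ such that no model of $\neg\varphi$ differs from
$\omega$ on a proper subset of $\omega\oplus\omega'$. Flipping one atom of
$\omega'$ towards $\omega$ therefore gives a model of $\varphi$. Conversely, a
difference of one atom is minimal in each of the senses considered. Hence
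$\varphi\diamond\neg\varphi\equiv\delta(\varphi)\wedge\neg\varphi$ for the
Hamming ball. Apply Lemma~\ref{lem:transfer} to $S_e$, with
$D(x)=x\vee(x\diamond\neg x)$.
\end{prf}

The conditional $\psi>\chi$ associated with Forbus's operator is true at
$\omega$ if all models of $\psi$ at minimal Hamming distance from $\omega$
satisfy $\chi$.

\begin{theo}\label{th:cond}
The terms built from $>$ and the connectives whose instances are all
tautologies, in all finite languages, form a $\Pione$-complete set.
\end{theo}

\begin{prf}
The term $\neg s>\bot$ equals $\top$ if $s\equiv\top$, and $\bot$ otherwise.
So every postulate on $>$ can be expressed by one term. Take (S1) from $S_e$
together with
\[
p_u\wedge h\vdash(\neg h\vee p_v)>\neg p_v,\qquad
q_i\vdash\neg(\neg q_i>\neg q_{i+1}),
\]
for all $u\not\sim v$, $h\in\{a,\neg a\}$ and $i$. If $e$ halts, the solution
of Proposition~\ref{prop:complete}, with a new atom $a$, satisfies these
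conditions, since all the closest worlds involved are at distance~1.

Conversely, consider any solution. If a model of $p_u\wedge h$ had a neighbor
in $p_v$, with $u\not\sim v$, this neighbor would be a closest model of
$\neg h\vee p_v$. So (S2) holds. Every model of $q_i$ has a closest model of
$\neg q_i$ that satisfies $q_{i+1}$, and a shortest walk to it stays in $q_i$
until its last step. Concatenating these walks as in
Proposition~\ref{prop:sound}, we find a closed walk whose image is a
stretching of a positive power of $\gamma_e$. By Lemmas~\ref{lem:group}
and~\ref{lem:torsion}, $e$ halts.
\end{prf}

\section{Belief merging}\label{sec:merge}

Let $B$ be connected, and let $d$ be its shortest-path distance. Thus
$d(\omega,\varphi)$ is the least $k$ with $\omega\models\delta^k(\varphi)$.
The merging $\Delta_\mu(\varphi_1,\dots,\varphi_n)$ selects the models of
$\mu$ with the best vector $(d(\omega,\varphi_i))_i$. The operator
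$\Delta^{\max}$ minimizes the maximum of this vector, and $\Delta^\Sigma$ its
sum. The operator $\Delta^{Gmax}$ minimizes its decreasing rearrangement
lexicographically. We omit $\mu$ when it is $\top$.

\begin{theo}\label{th:merge}
For each of $\Delta^{\max}$, $\Delta^\Sigma$ and $\Delta^{Gmax}$, the
Hamming-valid flat postulates are $\Pione$-complete, even if all profiles have
two members and $\mu=\top$.
\end{theo}

\begin{prf}
Let $\varphi$ and $\neg\varphi$ be consistent. Every world is at distance $0$
from one of them and at some distance $k\geq1$ from the other. Since $B$ is
connected, $k=1$ occurs. All three operators therefore give
$\Delta(\varphi,\neg\varphi)\equiv\delta(\varphi)\wedge\delta(\neg\varphi)$,
so that
\begin{equation}\label{eq:merge}
\delta(\varphi)\equiv\varphi\vee\Delta(\varphi,\neg\varphi).
\end{equation}
Apply Lemma~\ref{lem:transfer} to $S_e$.
\end{prf}

For the sum, a different argument removes the assumption of invariance. This
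contrasts with Proposition~\ref{prop:dec}.

\begin{theo}\label{th:sum}
For every class of connected structuring elements containing all Hamming
balls, the valid flat postulates on $\Delta^\Sigma$, with integrity
constraints and profiles of at most six members, are $\Pione$-hard.
\end{theo}

\begin{prf}
Halting of deterministic two-counter machines started with empty counters is
$\Sigma^0_1$-complete~\cite{Minsky}. Add a third counter that increases at
every step. A non-halting state $s$ and the set $Z\subseteq\{1,2,3\}$ of empty
counters then determine a next state $s'$ and increments
$c\in\{-1,0,1\}^3$, with $c_3=1$.

Equation~\eqref{eq:merge} holds for every connected $B$, so by
Lemma~\ref{lem:transfer} our system may use $\delta$. Its variables are $\mu$,
one variable $g_s$ for each state, and $x_k,y_k,z_k,z'_k$ for $k=1,2,3$. The
{\em label} $\ell_k(\omega)\in\{0,1,2\}$ is the number of formulas among
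$z_k,z'_k$ that are false at $\omega$. Each value of a label is described by a
Boolean term. We require:
\begin{description}
\item[(M1)] the $g_s$ partition $\mu$, and, for the initial state $s_0$, the
formula $g_{s_0}\wedge\bigwedge_k(x_k\wedge z_k\wedge z'_k)$ is consistent;
\item[(M2)] for each $k$, $y_k$ is consistent,
$\mu\vdash\delta(z_k)\wedge\delta(z'_k)$, and
\[
\Delta^\Sigma_\mu(x_k,y_k,y_k,y_k,z_k,z'_k)\equiv\mu;
\]
\item[(M3)] for each transition $(s,Z)\mapsto(s',c)$ and each
$l\in\{0,1,2\}^3$,
\[
g_s\wedge\bigwedge_{k\in Z}x_k\wedge\bigwedge_{k\notin Z}\neg x_k
\wedge[\ell=l]\ \vdash\ \delta\bigl(g_{s'}\wedge[\ell=(l-c)\bmod3]\bigr).
\]
\end{description}

In a solution, read $n_k(\omega)=d(\omega,x_k)$ as the value of counter $k$.
On $\mu$ we have $\ell_k=d(\cdot,z_k)+d(\cdot,z'_k)$. So (M2) says that
$n_k+3d(\cdot,y_k)+\ell_k$ is constant on $\mu$. By (M1), some world carries
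the initial configuration and has all labels zero. Hence
$n_k\equiv-\ell_k\pmod3$ throughout $\mu$.

Suppose that a world carries a non-halting configuration. It satisfies $x_k$
exactly when $n_k=0$. Condition (M3) provides a neighbor in the next state, at
which $n_k$ has changed by $c_k$ modulo~3. Distances change by at most~1
between neighbors, so the change is exactly $c_k$. Thus every configuration of
the run is carried by some world. Since $n_3$ is bounded, the machine halts.

Conversely, suppose that the machine halts at time $T$, with counter values
$n_k(t)\leq T$. Put $M=T+1$, and use the Hamming ball on $T+M$ atoms. Let
$\omega_t=(1^t0^{T-t},0^M)$ for $0\leq t\leq T$. Let $\mu$ be the set of these
worlds, and put $\omega_t$ in $g_s$ when the state at time $t$ is $s$. For a
function $h:\{0,\dots,T\}\to\{0,\dots,M\}$ with $|h(t+1)-h(t)|\leq1$, put
\[
X(h)=\{(1^j0^{T-j},1^{h(j)}0^{M-h(j)})\mid0\leq j\leq T\}.
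\]
Then $d(\omega_t,X(h))=\min_j(|t-j|+h(j))=h(t)$. Let
$l_k=3\lceil n_k/3\rceil-n_k$, and choose
\[
x_k=X(n_k),\quad y_k=X(T-\lceil n_k/3\rceil),\quad
z_k=X(\mathbf1_{l_k\geq1}),\quad z'_k=X(\mathbf1_{l_k=2}).
\]
The label $\ell_k(\omega_t)$ is $l_k(t)$, and the sum of distances in (M2)
equals $3T$ at every $\omega_t$. Conditions (M1) and (M3) hold because
$\omega_0,\dots,\omega_T$ is a walk that follows the run.
\end{prf}

\section{Abduction}\label{sec:abd}

Let $B$ be connected. If $\varphi$ and $\neg\varphi$ are consistent, then
$\eps(\varphi)$ is strictly smaller than $\varphi$. The {\em last erosion}
$\eps_\ell(\varphi)$ is then the last consistent member of the sequence
$\varphi,\eps(\varphi),\eps^2(\varphi),\dots$ We also put
$\eps_\ell(\top)=\top$ and $\eps_\ell(\bot)=\bot$.

Let $\Sigma$ be a consistent background theory, and write
$\chi\vdash_\Sigma\alpha$ for $\Sigma\wedge\chi\vdash\alpha$. Explanations
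$\chi$ are required to be consistent with $\Sigma$. For such $\chi$, the two
relations of~\cite{BLPU} are
\[
\alpha\rhd_1^{\ell ne}\chi\iff\chi\equiv_\Sigma\eps_\ell(\Sigma\wedge\alpha),
\qquad
\alpha\rhd_2^{\ell ne}\chi\iff\chi\vdash_\Sigma\eps_\ell(\Sigma\wedge\alpha).
\]
As in~\cite{BLPU,PU}, entailment in a postulate is read as $\vdash_\Sigma$,
and validity ranges over all consistent $\Sigma$.

The last erosion does not reveal how many erosions were performed. The next
lemma lets us control this number by cutting formulas into four pieces.

\begin{lemma}\label{lem:quarter}
Let $h$ be a conjunction of two literals on distinct atoms, and let
$\varphi\vdash h$ be consistent. For the Hamming ball,
\[
\eps_\ell(\delta(\varphi))\equiv\eps(\delta(\varphi))\equiv\varphi
\not\equiv\delta(\varphi).
\]
\end{lemma}

\begin{prf}
By symmetry let $h=a\wedge b$. Always $\varphi\vdash\eps(\delta(\varphi))$.
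Since $\delta(\varphi)\vdash a\vee b$, every model $\omega$ of
$\eps(\delta(\varphi))$ satisfies $\eps(a\vee b)\equiv a\wedge b$. Flipping
$a$ in $\omega$ gives a model of $\delta(\varphi)\wedge\neg a$, whose only
possible neighbor in $\varphi$ is $\omega$. Hence $\omega\models\varphi$.
Finally, $\eps(\varphi)\vdash\eps(a)\equiv\bot$, and $\delta(\varphi)$ has a
model falsifying $a$.
\end{prf}

\begin{theo}\label{th:abd}
Let $\rhd$ be $\rhd_1^{\ell ne}$ or $\rhd_2^{\ell ne}$. For every class of
connected invariant structuring elements containing all Hamming balls, the
valid postulates on $\rhd$ are $\Pione$-hard. The Hamming-valid ones are
$\Pione$-complete. Both statements also hold if $\Sigma$ is fixed to be
$\top$.
\end{theo}

\begin{prf}
Take new variables $a,b$, and let $h$ range over the four conjunctions of $a$
or $\neg a$ with $b$ or $\neg b$. Abbreviate ``$\alpha\rhd\chi$ and not
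$\alpha\rhd\alpha$'' by $I(\alpha,\chi)$. Keep (S1) from $S_e$. With further
variables $\alpha_{u,h}$ and $\beta_{i,h}$, require:
\begin{description}
\item[(A1)] $\top\rhd\top$;
\item[(A2)] if $p_u\wedge h$ is consistent, then
$I(\alpha_{u,h},p_u\wedge h)$, and $\alpha_{u,h}\vdash\neg p_v$ for all
$v\not\sim u$;
\item[(A3)] if $q_i\wedge h$ is consistent, then
$I(\beta_{i,h},q_i\wedge h)$, and the term
$\beta'=\beta_{i,h}\wedge\neg q_{i+1}$ is inconsistent or satisfies
$\beta'\rhd\beta'$.
\end{description}

Consider a solution, for some $\Sigma$ and some connected invariant $B$. We
first show that $\Sigma\equiv\top$. Otherwise (A1) gives
$\Sigma\vdash\eps_\ell(\Sigma)$, and so $\eps(\Sigma)\equiv\bot$. Then
$\eps_\ell(\Sigma\wedge\beta)\equiv\Sigma\wedge\beta$ for all $\beta$, and
every formula that has an explanation explains itself. This contradicts (A3)
for $i=0$ and an $h$ such that $q_0\wedge h$ is consistent with $\Sigma$.

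With $\Sigma\equiv\top$, both relations have the following properties:
\begin{enumerate}
\item If $I(\alpha,\chi)$, then $\eps_\ell(\alpha)\not\equiv\alpha$. Hence
$\alpha\not\equiv\top$ and $\chi\vdash\eps(\alpha)$.
\item If $\alpha\rhd\alpha$ and $\alpha\not\equiv\top$, then
$\eps(\alpha)\equiv\bot$.
\end{enumerate}
By the first property, (A2) gives $p_u\wedge h\vdash\eps(\neg p_v)$ for all
$h$ and all $v\not\sim u$. This is (S2). Now let $\omega\models q_i\wedge h$.
By the first property, $B_\omega\subseteq\beta_{i,h}$ and
$\beta'\not\equiv\top$. By (A3) and the second property,
$\eps(\beta')\equiv\bot$, so $B_\omega\not\subseteq\beta'$. Thus $B_\omega$
meets $q_{i+1}$. This is (S3), and $e$ halts by $(*)$.

Conversely, suppose that $e$ halts, and take a Hamming solution of $S_e$. Let
$\Sigma=\top$, let $a,b$ be two new atoms, and put
$\alpha_{u,h}=\delta(p_u\wedge h)$ and $\beta_{i,h}=\delta(q_i\wedge h)$.
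Condition (A1) holds. Lemma~\ref{lem:quarter} gives the required instances of
$I$, and (S2) gives the rest of (A2). Erosion commutes with conjunction, so by
Lemma~\ref{lem:quarter} and (S3),
\[
\eps(\beta')\equiv q_i\wedge h\wedge\neg\delta(q_{i+1})\equiv\bot.
\]
Thus $\beta'$ is inconsistent or explains itself, and (A3) holds.
\end{prf}

\section{Final remarks and perspectives}\label{sec:end}

Table~\ref{tab} collects the results on flat postulates.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|c|l|}\hline
Operator & Hamming case & Hardness extends to larger classes of\\ \hline\hline
$\delta$ & $\Pione$-complete & invariant structuring elements\\
$\circ$ & $\Pione$-complete & invariant pseudo-distances\\
$\Delta^{\max}$, $\Delta^{Gmax}$ & $\Pione$-complete &
connected invariant structuring elements\\
$\Delta^\Sigma$ & $\Pione$-complete & connected structuring elements\\
$\rhd_1^{\ell ne}$, $\rhd_2^{\ell ne}$ & $\Pione$-complete &
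connected invariant structuring elements\\ \hline
\end{tabular}
\caption{Validity over all finite languages. The extension in the third row
follows from \eqref{eq:merge}, Lemma~\ref{lem:transfer} and $(*)$.}
\label{tab}
\end{table}

A $\Pione$-hard set is not recursively enumerable, so it is not the set of
theorems of an effective proof system. A computable bound on the number of
atoms in a Hamming counter-example would make Hamming-validity decidable, so
no such bound exists. Both conclusions remain true for rules in the customary
form, with statements or their negations as premises and one statement as
conclusion, because every postulate is effectively equivalent to finitely many
such rules. For a fixed finite language, validity is of course decidable.

Two questions remain open here. The first is whether the postulates of
revision, or of the last erosion, become decidable when all connected
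structuring elements are admitted. Theorem~\ref{th:sum} settles this only for
sum merging. The second is which finite reflexive graphs are images of a
Hamming cube under a map that sends each ball of radius one onto a ball of
radius one. These graphs describe the dilations that Hamming dilation can
simulate exactly in a larger language. Example~\ref{ex:five} excludes the
cycle of length five.

\appendix
\section{Proofs}\label{app}

\noindent{\bf Proof of Theorem~\ref{th:dil}, second part.}
All conditions of $S_e$ are entailments, except the consistency of $q_0$.
Replace that condition by the premises of Example~\ref{ex:five}, with $q=q_0$
and five new variables. This preserves Hamming solvability. The resulting
entailments can be combined into one condition
$s(x_1,\dots,x_k)\equiv\top$.

We now code $k$ variables by one, a familiar type of reduction in modal
logic~\cite{Halpern}. Put $M=2k+2$ and define the following terms in $x$:
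\[
\lambda_0=\eps(\neg x),\qquad
\lambda_j=\delta^j(\lambda_0)\wedge\neg\delta^{j-1}(\lambda_0)
\quad(1\leq j\leq M),
\]
\[
\tau_i=\bigvee_{j=0}^M\Bigl(\lambda_j\wedge
\delta^{|j-2i-1|}(x\wedge\lambda_{2i+1})\Bigr)\quad(1\leq i\leq k).
\]
Given formulas $\varphi_1,\dots,\varphi_k$, add $M$ new atoms. The {\em level}
of a world is the number of new atoms that it makes true. Let $\varphi$ be
false on levels 0 and 1, true on all even levels from 2 on, and equal to
$\varphi_i$ on level $2i+1$.

Every world of odd level has a neighbor of positive even level. Hence
$\lambda_0(\varphi)$ is level~0, and $\lambda_j(\varphi)$ is level~$j$. From a
world of level $j$ one can reach level $2i+1$ in $|j-2i-1|$ flips, and any
such sequence flips new atoms only. Thus $\tau_i(\varphi)\equiv\varphi_i$.

It follows that $t(x)=\neg s(\tau_1,\dots,\tau_k)$ has an inconsistent
instance iff $s\equiv\top$ has a solution, that is, iff $e$ halts.
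\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop:dec}.}
Eliminate $\eps$ by duality. Given a counter-example to a postulate with $n$
subterms, identify the worlds that agree on all these subterms. Relate two
classes if they have related members. This relation is reflexive and
symmetric, and induction shows that the values of the subterms are preserved.
There are at most $2^n$ classes. Duplicating classes gives a counter-example
on exactly $2^n$ worlds, which proves decidability.

For the second assertion, let a term $s$, with at most $D$ nested dilations,
be true at some world for some structuring element. We show that it has a
consistent Hamming instance. Let $U$ be the finite tree of walks of length at
most $D$ from that world. Each node is adjacent to itself, its parent and its
children, and takes the values of the variables from its endpoint. Then $s$ is
true at the root.

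Identify the worlds on $N$ atoms with the subsets of $\{1,\dots,N\}$. We
define a random map $f$ from worlds to $U$. Let $f(\emptyset)$ be the root. By
increasing size of $X$, choose $f(X)$ uniformly, with fresh randomness, among
the nodes adjacent to all $f(X\setminus\{i\})$, $i\in X$. The latter nodes are
pairwise at distance at most~2. Since pairwise intersecting subtrees of a tree
have a common node, a choice exists. The map $f$ preserves adjacency.

Fix $X$ with $|X|<D$, and condition on the values of $f$ on the subsets of
$X$. Let $u$ be adjacent to $f(X)$. Let $\sigma:U\to U$ move each node one
step towards $u$, fixing $u$. It preserves adjacency, and $\sigma(v)$ is
adjacent to $v$. For $i\notin X$, consider the event that
$f(Y\cup\{i\})=\sigma(f(Y))$ for all $Y\subseteq X$. Each of these choices is
admissible once the earlier ones have been made, so the event has probability
at least $\eta=|U|^{-2^D}$. These events are conditionally independent for
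different $i$, and each gives $f(X\cup\{i\})=u$.

Consequently, with probability at least $1-(N+1)^D|U|(1-\eta)^{N-D}$, the map
$f$ sends the Hamming ball around each $X$ with $|X|<D$ onto the set of nodes
adjacent to $f(X)$. This probability is positive for large $N$. Take such an
$f$ and pull back the values of the variables. By induction on terms, $X$ and
$f(X)$ agree on every term with at most $D-|X|$ nested dilations. Hence $s$ is
true at $\emptyset$. For an entailment $s_1\vdash s_2$, apply this to
$s=s_1\wedge\neg s_2$.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AHLL} C.~Aguilera-Ventura, A.~Herzig, X.~Liu, E.~Lorini,
Counterfactual reasoning via grounded distance, in: KR 2023.
\bibitem{BKLW} H.~Barcelo, X.~Kramer, R.~Laubenbacher, C.~Weaver, Foundations
of a connectivity theory for simplicial complexes, Advances in Applied
Mathematics 26 (2001) 97--128.
\bibitem{BN} J.~Ben-Naim, Lack of finite characterizations for the
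distance-based revision, in: KR 2006, arXiv:cs/0606082.
\bibitem{BL} I.~Bloch, J.~Lang, Towards mathematical morpho-logics, in:
Technologies for Constructing Intelligent Systems, Springer, 2002,
pp.~367--380.
\bibitem{BLPU} I.~Bloch, J.~Lang, R.~Pino P\'erez, C.~Uzc\'ategui, Morphologic
for knowledge dynamics: revision, fusion, abduction, arXiv:1802.05142, 2018.
\bibitem{CGHO} N.~Chandgotia, S.~Gangloff, B.~Hellouin de Menibus, P.~Oprocha,
Undecidability of the block gluing classes of homshifts, arXiv:2507.21342,
2025.
\bibitem{Dalal} M.~Dalal, Investigations into a theory of knowledge base
revision: preliminary report, in: AAAI 1988.
\bibitem{EG} T.~Eiter, G.~Gottlob, On the complexity of propositional
knowledge base revision, updates, and counterfactuals, Artificial Intelligence
57 (1992) 227--270.
\bibitem{GJKS} S.~Gao, S.~Jackson, E.~Krohne, B.~Seward, Continuous
combinatorics of abelian group actions, Memoirs of the American Mathematical
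Society, 2025.
\bibitem{Halpern} J.~Y. Halpern, The effect of bounding the number of
primitive propositions and the depth of nesting on the complexity of modal
logic, Artificial Intelligence 75 (1995) 361--372.
\bibitem{Haret} A.~Haret, Surprise minimization revision operators,
arXiv:2111.10896, 2021.
\bibitem{KM} H.~Katsuno, A.~O. Mendelzon, Propositional knowledge base
revision and minimal change, Artificial Intelligence 52 (1991) 263--294.
\bibitem{KP} S.~Konieczny, R.~Pino P\'erez, Merging information under
constraints: a logical framework, Journal of Logic and Computation 12 (2002)
773--808.
\bibitem{KSS} A.~Kudinov, I.~Shapirovsky, V.~Shehtman, On modal logics of
Hamming spaces, in: Advances in Modal Logic 9, 2012.
\bibitem{LMS} D.~Lehmann, M.~Magidor, K.~Schlechta, Distance semantics for
belief revision, Journal of Symbolic Logic 66 (2001) 295--317.
\bibitem{Minsky} M.~Minsky, Computation: Finite and Infinite Machines,
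Prentice-Hall, 1967.
\bibitem{PU} R.~Pino P\'erez, C.~Uzc\'ategui, Jumping to explanations versus
jumping to conclusions, Artificial Intelligence 111 (1999) 131--169.
\bibitem{Rotman} J.~J. Rotman, An Introduction to the Theory of Groups, 4th
ed., Springer, 1995.
\bibitem{STWZ} M.~Sheremet, D.~Tishkovsky, F.~Wolter, M.~Zakharyaschev,
Comparative similarity, tree automata, and Diophantine equations, in: LPAR
2005.
\bibitem{Spanier} E.~H. Spanier, Algebraic Topology, McGraw-Hill, 1966.
\bibitem{TY} G.~Tur\'an, J.~Yaggie, Non-characterizability of belief revision:
an application of finite model theory, arXiv:1403.6512, 2014.
\end{thebibliography}
\end{document}
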